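# Fair Matchoid Selection: An $\Omega(\min(p,k))$ Lower Bound, and an $O(p+\log k)$ Ratio Given Linear Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair matchoid selection, the elements of a $p$-matchoid of rank $k$ arrive in adversarial order. An algorithm must accept a feasible set online, and is $f$-fair if it accepts each element with probability at least $1/f$. Banihashem, Hajiaghayi and Mittal used online coloring to obtain fairness $\lceil\beta(p\ln k+1)\rceil$, where $\beta$ is the offline optimum. We study how far this can be improved when $p,k,\beta$ are known.

We prove that every randomized algorithm loses a factor $\Omega(\min(p,k))$ against $\beta$, even for hypergraph matchings. For linear matchoids whose vectors are revealed on arrival, we give an $O(\beta(p+\log k))$-fair algorithm, with no bound on its running time. The optimal ratio in that model is therefore $\Theta(\min(p,k))$ whenever $p\ge\ln k$. For constant $p$, the same algorithm has ratio $O(\log k/\log\log k)$. Finally, we show that deterministic online coloring cannot attain the additive bound: at $p=\lceil\ln k\rceil$ it loses $\Omega(\log^2k/\log\log k)$, while the optimal loss is $\Theta(\log k)$.

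## 1 Introduction

Online selection under matroid constraints is usually judged by the total weight accepted, as in the recently resolved matroid secretary problem [Sin26, Hua26]. Banihashem, Hajiaghayi and Mittal [BHM25] proposed judging it by the element that fares worst. They call an algorithm *$f$-fair* if it accepts every element with probability at least $1/f$.

Their most general result concerns *$p$-matchoids*. Here several matroid constraints are imposed together, and each element takes part in at most $p$ of them. Examples are intersections of $p$ matroids and matchings in hypergraphs with edges of size at most $p$. Let $k$ be the *rank*, the largest size of a feasible set, and let $\beta$ be the best fairness achievable offline. They color the arriving elements greedily with feasible color classes and accept one class, chosen at random in advance. This is $\lceil\beta(p\ln k+1)\rceil$-fair in adversarial order.

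The bound raises two questions. First, is the factor $p$ necessary? The usual projective plane examples say nothing here, since they are as hard offline as online. Second, must the losses $p$ and $\log k$ multiply? We answer the first question in general and the second for linear matchoids.

### 1.1 Our contributions

The *ratio* of an algorithm on an instance is its fairness divided by $\beta$. We first show that the factor $p$ is necessary once $k\ge p$.

**Theorem 1.** *For all $p,k\ge1$, every randomized online algorithm has ratio at least $\min(p,k)/37$ on some $p$-matchoid of rank $k$ in adversarial order. This holds even if $p,k,\beta$ are known and the constraint is a hypergraph matching whose edges reveal their vertices.*

This follows from Theorem 4. We hide a partition into feasible sets of average size $\Theta(\min(p,k))$ in a family from which an online algorithm collects at most three elements in expectation. An algebraic construction realizes all the required conflicts with only $p$ constraints per element.

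We next consider linear matchoids in the *online representation model*, where each element reveals its vectors on arrival. Let $\alpha$ be the largest arboricity of a constituent matroid. It satisfies $\alpha\le\lceil\beta\rceil$.

**Theorem 2.** *For linear $p$-matchoids in the online representation model, with $p$, $k$ and $\alpha$ known, there is an algorithm whose fairness in adversarial order is*
$$O\!\left(\alpha\cdot\frac{p+\ln k}{\ln\left(2+\frac{\ln k}{p}\right)}\right).$$
*If $p\to\infty$ and $\ln k=o(p)$, the fairness can be made $(1+o(1))p\alpha$. Any known integer upper bound, such as $\lceil\beta\rceil$, may be used in place of $\alpha$.*

This is proven as Theorem 5 and Corollary 2. It improves on the order of $\beta p\log k$ for every $p$ as $k$ grows, including $p=1$. The algorithm colors each matroid separately, and uses the colors only to decide which subspace an element must stay independent from.

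A ratio of $k$ is trivially achievable (Section 2), so the two theorems give a tight bound.

**Corollary 1.** *For linear $p$-matchoids of rank $k$ in the online representation model, with $p,k,\beta$ known and $p\ge\ln k$, the optimal ratio in adversarial order is $\Theta(\min(p,k))$.*

Our last result shows that no better deterministic coloring rule could give Theorem 2 through the reduction of [BHM25].

**Theorem 3.** *Let $p\ge1$ and $k\ge3$. Every deterministic online coloring algorithm uses at least*
$$\frac p3\left\lfloor\frac{\ln k}{\ln(8p^4\ln k)}\right\rfloor$$
*colors on some linear $p$-matchoid of rank at most $k$ that is a union of two feasible sets. This holds in the online representation model over $\mathbb F_2$.*

This follows from Theorem 6.

Three questions are left open. We do not bound the running time of our algorithm. We do not prove it optimal for $p<\ln k$. Its analysis intersects subspaces, and we do not know whether Theorem 2 holds for arbitrary matchoids given by an independence oracle. Both lower bounds do apply in that oracle model.

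**Map of the paper.** Section 2 fixes the model. Section 3 gives the lower bound, Section 4 the algorithm, and Section 5 the limitation of coloring. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Characterizing Fairness in Linear Matchoids

**Definition 1.** A *linear $p$-matchoid* consists of a finite set $E$ and finite-dimensional vector spaces $V_i$ over arbitrary fields. Each $e\in E$ has an index set $J(e)$ with $1\le|J(e)|\le p$, and a nonzero vector $v_i(e)\in V_i$ for each $i\in J(e)$. A set is *feasible* if, in every $V_i$, the vectors of its elements form a linearly independent family.

In the online representation model, $e$ reveals $J(e)$ and its vectors when it arrives. The instance and its order are fixed before the algorithm tosses any coins. If every $V_i$ has dimension one, we call the indices $i$ *resources*. A set is then feasible exactly when no two of its elements share a resource, so this case is hypergraph matching.

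Let $\alpha$ be the least integer such that

$$\text{every subspace } U\subseteq V_i \text{ contains the vectors of at most } \alpha\dim U \text{ elements.}\tag{1}$$

By Edmonds' partition theorem [Edm65], this is the largest arboricity of a constituent matroid. We only use (1).

**Lemma 1.** *We have $\alpha\le\lceil\beta\rceil$, $|E|\le\beta k$, and $|E|\le\alpha pk$.*

*Proof.* A $\beta$-fair distribution selects at least $|X|/\beta$ elements of any set $X$ in expectation. This gives the first two claims. For the third, take a maximal feasible set $B$. Every element is spanned by $B$ in some $V_i$, and the spans of $B$ in the various spaces have total dimension at most $pk$. Now apply (1). $\square$

In particular, accepting only the element at a uniformly random position in $1,\dots,\lfloor\beta k\rfloor$ has ratio at most $k$.

The leading constant in the bound $(1+o(1))p\alpha$ cannot be improved, even offline. The standard example (see [CL12]) takes the lines of a projective plane of order $p-1$ as elements and its points as resources. It has $\alpha=p$ and $\beta=p^2-p+1$.

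## 3 A Lower Bound for Adversarial Order

Let $h\ge4$ be a power of two. The *core elements* are the two-element subsets of $\mathbb F_h$, presented in any fixed order $\prec$. Each core element $e$ has a hidden color $\chi(e)\in e$, chosen uniformly and independently.

For $e=\{a,b\}$, put $P_e(x)=(x-a)(x-b)$. There are two kinds of resources.

1. The element $e$ holds the resource $(x,P_e(x))$ for every $x\in\mathbb F_h\setminus e$. It also holds the resource $(\infty,a+b)$.
2. For every $e\prec e'$ with $|e\cap e'|=1$, there is a resource $z_{e,e'}$. The element $e$ always holds it, and $e'$ holds it exactly when $\chi(e)\notin e'$.

Each element holds at most $(h-1)+2(h-2)=3h-5$ resources. These depend only on the hidden colors of *earlier* elements.

**Theorem 4.** *For every choice of $\chi$, the core is a union of $h$ feasible sets and has rank at most $h-1$. Over the random choice of $\chi$, every online algorithm accepts at most $3$ of the $\binom h2$ core elements in expectation.*

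The idea is that after accepting $e$, the algorithm may only accept pairs containing $\chi(e)$. Each further acceptance gambles that the new element has the same hidden color, and the first lost gamble prevents any more acceptances.

Hiding a color among several candidates is an idea of Halldórsson and Szegedy [HS94]. The difficulty here is that an element conflicts with $\Theta(h^2)$ others but may hold only $O(h)$ resources. Resources of the first kind, which come from the classical geometry of secants to a conic, handle all disjoint pairs at that cost.

Theorems 4 and 1 are proven in Appendix B.1.

## 4 Adversarial Order Fair Selection in Linear Matchoids

### 4.1 Thin and closed subspaces

For subspaces $U,F$ of a space $V$, write
$$r(U\mid F)=\dim(U+F)-\dim F.$$
This is nonincreasing in $F$. Below, $W$ is a random subspace taking finitely many values. In the algorithm it will be the span of the accepted vectors.

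**Definition 2.** We call $W$ *$\rho$-thin* if $\mathbb E\dim(W\cap U)\le\rho\dim U$ for every subspace $U$. A fixed subspace $F$ is *$\tau$-closed for $W$* if
$$\mathbb E\,r(U\mid F+W)\ge(1-\tau)\,r(U\mid F)\qquad\text{for every subspace }U.$$

Thinness is the invariant used for the linear matroid secretary problem in [BDL+26, ABHM26]. Closedness says that $W$ is $\tau$-thin in the quotient by $F$. Taking $U$ to be a line, we see that a $\tau$-closed $F$ satisfies
$$\Pr[v\in F+W]\le\tau\qquad\text{for every }v\notin F.\tag{2}$$

**Lemma 2.** *Every subspace $X$ lies in a least $\tau$-closed subspace, denoted $\operatorname{cl}^W_\tau(X)$. This closure can only grow when $X$ grows, when $W$ grows pointwise, or when $\tau$ decreases. If $W$ is $\rho$-thin and $\rho<\tau$, then*
$$\dim\operatorname{cl}^W_\tau(X)\le\frac{\dim X}{1-\rho/\tau}.$$

The proof is in Appendix B.2.

### 4.2 The algorithm

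The parameters are an acceptance probability $q$, positive integers $b$ and $S$, and thresholds $0<\tau_1\le\dots\le\tau_S$. There are $bS$ *levels*, grouped into $S$ *bands*. Level $j$ belongs to band $s(j)=\lceil j/b\rceil$.

An element receives a level in each space that constrains it. We write $W_i$ for the span of the accepted vectors in $V_i$. We write $X_{i,j}$ for the span of all vectors in $V_i$, accepted or not, that have received a level of at least $j$.

---

**Algorithm 1:** Fair selection in linear matchoids.

---

Initially every *reserve* $F_{i,j}$ is the zero subspace. When $e$ is presented:

1. For each $i\in J(e)$, give $e$ the least level $j_i$ such that $v_i(e)\notin F_{i,j_i}$.
2. Call $e$ *available* if $v_i(e)\notin F_{i,j_i}+W_i$ for all $i\in J(e)$. Let $a_e$ be the probability of this event over all earlier coin tosses.
3. If $e$ is available, accept it with probability $q/a_e$, using a fresh coin.
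4. For each $i\in J(e)$ and each level $j$, set $F_{i,j}=\operatorname{cl}^{W_i}_{\tau_{s(j)}}(X_{i,j})$.

---

Step 4 uses the *distribution* of $W_i$, not its realized value. The reserves, the levels and the numbers $a_e$ are therefore deterministic functions of the input so far.

**Theorem 5.** *Let $\alpha$ be any integer satisfying (1), and put $\ell=1+\ln(pk)$. Put $\delta_1=0$ and $\delta_s=\tau_{s-1}+q$ for $s\ge2$. Suppose that for some $\varepsilon\in(0,\frac12]$,*
$$q\le\varepsilon,\qquad p\tau_S\le1-\varepsilon,\qquad bS\ge\alpha\ell/\varepsilon,\tag{3}$$
$$\delta_s+\frac{q\alpha}{1-\varepsilon}+\frac{qb\tau_s}{\varepsilon^2}\le(1-\varepsilon)\tau_s\qquad(s=1,\dots,S).\tag{4}$$
*Then Algorithm 1 is well defined, outputs a feasible set, and accepts each element with probability exactly $q$.*

**Corollary 2.** *With suitable parameters, Algorithm 1 has fairness*
$$400\,\alpha\,\frac{p+\ell}{\ln(2+\ell/p)}.$$
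*If $p\ge512\ell$, it can also achieve fairness $\big(1+O((\ell/p)^{1/4})\big)p\alpha$.*

For a binary matroid, a representation can be built online from independence queries (see [CDK+24]). An element outside the current span gets a new basis vector. Any other element gets the sum of the basis vectors in its fundamental circuit. The case $p=1$ thus gives an improvement in the oracle model of [BHM25].

**Corollary 3.** *For binary matroids given by an independence oracle, with $\alpha$ and $k$ known, there is an $O(\alpha\log k/\log\log k)$-fair algorithm in adversarial order.*

The heart of the analysis is to show that the accepted span stays thin. Fix a subspace $U$. A direct count allows each level to add about $q\dim U$ to $\mathbb E\dim(W_i\cap U)$. Summing over the $\Theta(\alpha\ell)$ levels and then over $p$ constraints would only recover a multiplicative bound.

We show instead that the elements responsible for such large contributions all lie in one subspace of dimension $O(\dim U)$. By (1), they can be paid for once per band. The remaining elements of a level contribute only $O(q\tau\dim U)$, where $\tau\le1/p$ is the level's threshold. This extra factor $\tau$ turns the product into a sum. Letting the thresholds grow from band to band gives the logarithmic denominator.

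Theorem 5 and Corollary 2 are proven in Appendices B.3 and B.4.

## 5 The Limits of Online Coloring

An online coloring algorithm gives each arriving element a color so that every color class is feasible. A palette of $m$ colors yields an $m$-fair selection algorithm [BHM25].

**Theorem 6.** *Let $d,L\ge1$. Every deterministic online coloring algorithm uses at least $dL$ colors on some linear $(3d-2)$-matchoid over $\mathbb F_2$ that has fewer than $(8d^4L)^L$ elements and is a union of two feasible sets.*

The adversary maintains $d$ spaces. In each it keeps a stock of vectors that are already spanned by several color classes. One round adds a different new color to each of the $d$ stocks, while shrinking the stocks by a factor that is only polynomial in $d$ and $L$. Lower bounds for coloring one matroid online go back to Faigle, Kern and Turán [FKT89], and we claim no novelty for $d=1$.

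Theorems 6 and 3 are proven in Appendix B.5.

## References

[ABHM26] H. Abdi, K. Banihashem, M. Hajiaghayi, D. Mittal. On the strong matroid secretary conjecture and beyond. arXiv:2609.19118, 2026.

[BDL+26] K. Bérczi, S. Dughmi, V. Livanos, J. A. Soto, V. Verdugo. The strong secretary conjecture is true for linear matroids. arXiv:2609.20797, 2026.

[BHM25] K. Banihashem, M. Hajiaghayi, D. Mittal. Fair matroid selection. NeurIPS, 2025.

[CDK+24] A. Cristi, P. Dütting, R. Kleinberg, R. Paes Leme, N. Patel. Online matroid embeddings. Preprint, 2024.

[CL12] Y. H. Chan, L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Mathematical Programming*, 2012.

[Edm65] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards* 69B:67–72, 1965.

[EFGT20] T. Ezra, M. Feldman, N. Gravin, Z. G. Tang. Online stochastic max-weight matching: prophet inequality for vertex and edge arrival models. EC, 2020.

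[FKLS26] M. Feldman, G. Kehne, R. Levin, S. Sarkar. Dynamic contention resolution schemes. arXiv:2609.21993, 2026.

[FKT89] U. Faigle, W. Kern, G. Turán. On the performance of on-line algorithms for partition problems. *Acta Cybernetica* 9(2):107–119, 1989.

[FSZ16] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. SODA, 2016.

[HS94] M. M. Halldórsson, M. Szegedy. Lower bounds for on-line graph coloring. *Theoretical Computer Science* 130:163–174, 1994.

[Hua26] Z. Huang. Settling the matroid secretary problem. arXiv:2609.30421, 2026.

[MNV26] C. MacRury, P. Nuti, J. Vondrák. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939, 2026.

[Sin26] S. Singla. The matroid secretary conjecture is true. arXiv:2609.14555, 2026.

[TU24] T. Tröbst, R. Udwani. Almost tight bounds for online hypergraph matching. arXiv:2402.08775, 2024.

## A Further Related Work

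**Contention resolution.** Protecting elements that are likely to be spanned, by means of a chain of contractions, is due to Feldman, Svensson and Zenklusen [FSZ16]. Dividing a target probability by the probability of availability, as in Step 3, is also standard (see [EFGT20]). MacRury, Nuti and Vondrák [MNV26] give a $1/(p+1)$-selectable scheme for all $p$-matchoids, with the matchoid and the marginals known in advance. Feldman, Kehne, Levin and Sarkar [FKLS26] maintain a chain while the marginals change, but may discard accepted elements. In our setting the input is unknown and acceptance is final.

**Subspace invariants.** Bérczi et al. [BDL+26] and Abdi et al. [ABHM26] bound $\mathbb E\dim(W\cap U)$ for all $U$ and exploit its supermodularity. We take this viewpoint from them. They preserve the invariant by averaging over a random arrival order. Under adversarial order we use Lemmas 3 and 4 instead.

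**Online lower bounds.** Tröbst and Udwani [TU24] prove that randomized algorithms lose a factor $\Omega(p)$ in the *size* of an online hypergraph matching. Their instances contain a large pairwise intersecting family, which makes $\beta$ large too, so they do not give Theorem 1. Halldórsson and Szegedy [HS94] obtain a coloring ratio of $\Omega(n/\log^2n)$ on graphs with $n$ vertices. Encoding such a graph with one resource per edge can require $p$ of order $n$, which leaves a polylogarithmic gap to $\Omega(p)$.

## B Omitted Proofs

### B.1 The lower bound

*Proof of Theorem 4.* We first show that, for core elements $e\prec e'$,
$$e\text{ and }e'\text{ share no resource}\iff\chi(e)\in e'.\tag{5}$$

Suppose $e$ and $e'$ are disjoint, so that $\chi(e)\notin e'$. If they have the same sum, they share a resource $(\infty,\cdot)$. Otherwise $P_e-P_{e'}$ has degree one, and so has a root $x$. The value $P_e(x)=P_{e'}(x)$ is nonzero because $e\cap e'=\emptyset$. Hence $x\notin e\cup e'$, and both elements hold $(x,P_e(x))$.

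Suppose instead that $e=\{a,b\}$ and $e'=\{a,b'\}$. Their sums differ, and $P_e-P_{e'}=(b'-b)(x-a)$ vanishes only at $a$. So they share no resource of the first kind. They share $z_{e,e'}$ exactly when $\chi(e)\notin e'$. This proves (5).

By (5), each of the $h$ color classes of $\chi$ is feasible. Also, a feasible set is a pairwise intersecting family of pairs, hence a star or a triangle. Its size is at most $h-1$.

Now run an online algorithm. Let $B_j$ be the event that it accepts at least $j$ core elements, and let $e_{(j)}$ be the $j$-th of them. Fix $j\ge2$. On $B_{j+1}$, (5) shows that both $\chi(e_{(1)})$ and $\chi(e_{(j)})$ lie in $e_{(j)}\cap e_{(j+1)}$. Distinct pairs share at most one point, so $\chi(e_{(j)})=\chi(e_{(1)})$.

For a fixed $e$, the event $e_{(j)}=e$ is determined by the algorithm's coins and the colors of the elements before $e$. On this event, so is $\chi(e_{(1)})$. The color $\chi(e)$ is independent of these data, so it equals $\chi(e_{(1)})$ with conditional probability at most $\frac12$. Thus $\Pr[B_{j+1}]\le\frac12\Pr[B_j]$ for $j\ge2$, and
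$$\sum_{j\ge1}\Pr[B_j]\le1+1+\tfrac12+\tfrac14+\dots=3.\qquad\square$$

*Proof of Theorem 1.* Let $x=\min(p,k)$. Every ratio is at least $1$, so assume $x\ge37$. Let $h$ be the largest power of two with $h\le(x+5)/3$. Then $3h-5\le p$, $4\le h\le k$, and $h>(x+5)/6$.

After the core, present $h$ elements that hold one common new resource. The rank is now at most $h$. Then present elements with private resources until the rank is exactly $k$.

The instance is a union of $h$ feasible sets and contains $h$ pairwise conflicting elements, so $\beta=h$. The values $p,k,\beta$ therefore reveal nothing about $\chi$. If an algorithm is $f$-fair for every $\chi$, Theorem 4 gives $\binom h2/f\le3$. Hence
$$\frac f\beta\ge\frac{h-1}6>\frac{x-1}{36}\ge\frac x{37}.\qquad\square$$

### B.2 Properties of the closure

*Proof of Lemma 2.* Put $\psi(F)=\mathbb E\dim(W\cap F)-\tau\dim F$. The dimension formula gives
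$$r(U\mid F)-r(U\mid F+W)=\dim(W\cap(U+F))-\dim(W\cap F).$$
So $F$ is $\tau$-closed exactly when $\psi(G)\le\psi(F)$ for all $G\supseteq F$.

Since $(W\cap F)+(W\cap G)\subseteq W\cap(F+G)$, we have
$$\psi(F+G)+\psi(F\cap G)\ge\psi(F)+\psi(G).$$
If $F$ is closed, it follows that $\psi(G)\le\psi(G\cap F)$ for every $G$. If $F$ and $F'$ are both closed and $G\supseteq F\cap F'$, then
$$\psi(G)\le\psi(G\cap F)\le\psi(G\cap F\cap F')=\psi(F\cap F').$$
Thus $F\cap F'$ is closed. The whole space is closed and has finite dimension, so there is a least closed subspace containing $X$.

By Definition 2, a closed subspace stays closed when $W$ shrinks or $\tau$ increases. This gives the monotonicity claims.

Finally, let $F$ maximize $\psi$ among the subspaces containing $X$. A maximizer exists because $\psi$ takes finitely many values. This $F$ is closed, so it contains $\operatorname{cl}_\tau^W(X)$. By thinness,
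$$(\rho-\tau)\dim F\ge\psi(F)\ge\psi(X)\ge-\tau\dim X,$$
which gives the dimension bound. $\square$

### B.3 Analysis of Algorithm 1

Suppose Step 1 finds all the levels of $e$. By (2), (3) and a union bound,
$$a_e\ge1-p\tau_S\ge\varepsilon\ge q.$$
So Step 3 is well defined and accepts $e$ with probability exactly $q$. An available element has $v_i(e)\notin W_i$ for all $i\in J(e)$, so feasibility is preserved. To prove Theorem 5, it remains to show that Step 1 always succeeds.

Fix one space and drop its index $i$. Let $e_1,\dots,e_T$ be the elements constrained by it that have been processed successfully so far. Let $v_t$ and $j_t$ be the vector and the level of $e_t$ in this space. Write $W_t$ and $F_j^t$ for the accepted span and the reserves after $e_t$. The construction and Lemma 2 give
$$F_j^{t-1}\subseteq F_j^t,\qquad F_{j+1}^t\subseteq F_j^t,\qquad v_t\in F_{j_t}^t.\tag{6}$$

For a subspace $U$ and a level $j$, call step $t$ *$j$-critical* if $r(U\mid F_j^t)<r(U\mid F_j^{t-1})$. This is a deterministic property. Define the nonnegative random variable
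$$D_j^t=r(U\mid F_j^{t-1}+W_{t-1})-r(U\mid F_j^t+W_t).$$

**Lemma 3.** *At most $\dim U$ steps are $j$-critical. The sum of $\mathbb E D_j^t$ over all other steps is at most $\tau_{s(j)}\dim U$.*

*Proof.* The integer $r(U\mid F_j^t)$ starts at $\dim U$, never increases, and is nonnegative. This gives the first claim.

For the second, put $\tau=\tau_{s(j)}$ and
$$\Phi_t=\mathbb E\,r(U\mid F_j^t+W_t)-(1-\tau)\,r(U\mid F_j^t).$$
Then $\Phi_0=\tau\dim U$, and $\Phi_t\ge0$ by closedness. At a step that is not $j$-critical, $\Phi_{t-1}-\Phi_t=\mathbb ED_j^t$. It thus suffices to show that $\Phi$ never increases.

Write $F=F_j^{t-1}$, $F'=F_j^t$ and $Y=(U+F)\cap F'$. Then $F\subseteq Y\subseteq F'$ and $U+Y=U+F$. The dimension formula gives
$$r(Y\mid F)=r(U\mid F)-r(U\mid F').$$
Since $Y+W_{t-1}\subseteq F'+W_t$,
$$D_j^t\ge r(U\mid F+W_{t-1})-r(U\mid Y+W_{t-1})=r(Y\mid F+W_{t-1}).$$
As $F$ is $\tau$-closed for $W_{t-1}$, we get $\mathbb ED_j^t\ge(1-\tau)\,r(Y\mid F)$. This is exactly $\Phi_t\le\Phi_{t-1}$. $\square$

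Let $W_t^s$ be the span of the accepted vectors among $v_1,\dots,v_t$ whose levels lie in bands $1,\dots,s$. Put $\rho_s=(1-\varepsilon)\tau_s$.

**Lemma 4.** *For every band $s$, the random subspace $W_T^s$ is $\rho_s$-thin.*

*Proof.* We use induction on $T$, the case $T=0$ being trivial. Fix $s$ and a subspace $U$.

Let $H_t$ be the event that $e_t$ is accepted and $v_t\in U+W_{t-1}^s$. Adding a vector $v\notin A$ to a subspace $A$ raises $\dim(A\cap U)$ by one if $v\in U+A$, and otherwise leaves it unchanged. Therefore
$$\mathbb E\dim(W_T^s\cap U)=\sum_{t\le T:\ j_t\le sb}\Pr[H_t].\tag{7}$$
Similarly, adding a vector of $(U+A)\setminus A$ to $A$ lowers $r(U\mid A)$ by one. So, for every level $j$,
$$v_t\in U+W_{t-1},\quad v_t\notin F_j^{t-1}+W_{t-1},\quad v_t\in F_j^t+W_t\quad\Longrightarrow\quad D_j^t\ge1.\tag{8}$$

Put $\sigma=\rho_s/\varepsilon$, and let $\bar U$ be the $\sigma$-closure of $U$ for $W_{T-1}^s$. The induction hypothesis and Lemma 2 give
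$$\dim\bar U\le\frac{\dim U}{1-\varepsilon}.$$
We split the sum (7) into three parts.

*Steps in earlier bands.* There are none if $s=1$. Otherwise let $j=(s-1)b$, and consider a step with $j_t\le j$. On $H_t$ the element is available, so $v_t\notin F_{j_t}^{t-1}+W_{t-1}$. By (6), also $v_t\notin F_j^{t-1}+W_{t-1}$. The element is accepted, so $v_t\in W_t$. Hence (8) gives $\Pr[H_t]\le\mathbb ED_j^t$.

We use this bound at steps that are not $j$-critical, and $\Pr[H_t]\le q$ at those that are. By Lemma 3, the total is at most $(\tau_{s-1}+q)\dim U=\delta_s\dim U$.

*Steps in band $s$ with $v_t\in\bar U$.* By (1) there are at most $\alpha\dim\bar U$ such steps, and each contributes at most $q$. The total is at most $\frac{q\alpha}{1-\varepsilon}\dim U$.

*Steps in band $s$ with $v_t\notin\bar U$.* Fix a level $j$ in this band, and consider the steps with $j_t=j$. Let
$$y_t=\Pr[e_t\text{ is available and }v_t\in U+W_{t-1}^s].$$
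The acceptance coin is fresh, so $\Pr[H_t]=qy_t/a_{e_t}\le qy_t/\varepsilon$.

We bound $y_t$ in two ways. First, (2) gives
$$y_t\le\Pr[v_t\in\bar U+W_{T-1}^s]\le\sigma.$$
Second, $v_t\in F_j^t$ whether or not $e_t$ is accepted, so (8) gives $y_t\le\mathbb ED_j^t$.

Use the first bound at $j$-critical steps and the second at the others. By Lemma 3,
$$\sum_ty_t\le(\sigma+\tau_s)\dim U=\frac{\tau_s}{\varepsilon}\dim U.$$
The band has $b$ levels, so this part contributes at most $\frac{qb\tau_s}{\varepsilon^2}\dim U$.

By (4), the three parts sum to at most $\rho_s\dim U$. $\square$

Let $A_j$ be the set of elements among $e_1,\dots,e_T$ that have level exactly $j$.

**Lemma 5.** *For every level $j$, we have $\dim F_j^T\le|A_j|/\varepsilon$.*

*Proof.* Put $s=s(j)$. Let $G$ be the $\tau_s$-closure, for $W_T^s$, of the span of the vectors of $A_j$. By Lemmas 2 and 4, $\dim G\le|A_j|/\varepsilon$. We show by induction on $t\le T$ that $F_j^t\subseteq G$. This is clear for $t=0$.

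Consider $v_u$ with $u\le t$ and $j_u\ge j$. If $j_u=j$, then $v_u\in G$ by definition. If $j_u>j$, then Step 1 and the induction hypothesis give $v_u\in F_j^{u-1}\subseteq G$. So $G$ contains every vector of level at least $j$ seen by time $t$.

In particular, $G+W_t=G+W_t^s\subseteq G+W_T^s$. By Definition 2, $G$ is therefore $\tau_s$-closed for $W_t$. The reserve $F_j^t$ is the least such subspace containing those vectors, so $F_j^t\subseteq G$. $\square$

*Proof of Theorem 5.* Consider the first failure of Step 1. In some space, the next vector $v_{T+1}$ then lies in all of $F_1^T,\dots,F_{bS}^T$.

For $1\le j\le bS+1$, put $n_j=1+\sum_{j'\ge j}|A_{j'}|$, so that $n_{bS+1}=1$. For $j\le bS$, the reserve $F_j^T$ contains the vectors of at least $n_j$ elements. By (1) and Lemma 5, $n_j\le\alpha|A_j|/\varepsilon$. In particular $A_j$ is nonempty. As $n_{j+1}=n_j-|A_j|$, we obtain
$$n_{j+1}\le(1-\varepsilon/\alpha)\,n_j\qquad\text{and}\qquad n_{j+1}\le n_j-1.$$

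By Lemma 1, $n_1\le\alpha pk$. After $\lceil(\alpha/\varepsilon)\ln(pk)\rceil$ levels the sequence is at most $\alpha$, and after $\alpha$ more it is at most zero. There are enough levels for this, since
$$\lceil(\alpha/\varepsilon)\ln(pk)\rceil+\alpha\le(\alpha/\varepsilon)\ln(pk)+2\alpha\le\alpha\ell/\varepsilon\le bS.$$
This contradicts $n_{bS+1}=1$. $\square$

### B.4 Choosing the parameters

*Proof of Corollary 2.* For the first bound, put $u=\ell/p$ and choose
$$\varepsilon=\tfrac12,\quad c=\frac{\ln(2+u)}{400(p+\ell)},\quad q=\frac c\alpha,\quad b=\left\lfloor\frac1{16q}\right\rfloor,\quad S=\lceil64c\ell\rceil,\quad\tau_s=16^sc.$$
Since $\ln(2+u)\le1+u$, we have $q\le c\le\frac1{400}$. So $b\ge1/(32q)$, and $bS\ge2\alpha\ell$.

Next, $c\ell\le\ln(2+u)/400$ and $64\ln16<200$, so $16^S\le16\sqrt{2+u}$. Using $\ln y\le\sqrt y$,
$$p\tau_S\le\frac{16\sqrt{2+u}\,\ln(2+u)}{400(1+u)}\le\frac{16(2+u)}{400(1+u)}<\frac12.$$
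This verifies (3). As $c\le\tau_s/16$, the left side of (4) is at most
$$\left(\frac{\tau_s}{16}+c\right)+2c+\frac{\tau_s}4\le\frac{\tau_s}2.$$
Theorem 5 now gives fairness $\alpha/c$.

For the second bound, let $\varepsilon=(2\ell/p)^{1/4}\le\frac14$ and choose
$$S=1,\quad b=\lceil\alpha\ell/\varepsilon\rceil,\quad\tau_1=\frac{1-\varepsilon}p,\quad q=\frac{(1-\varepsilon)(1-2\varepsilon)\tau_1}{\alpha}.$$
Condition (3) holds because $q\le1/p\le\varepsilon$. Also $qb/\varepsilon^2\le2\ell/(p\varepsilon^3)=\varepsilon$. So the left side of (4) is at most $(1-2\varepsilon)\tau_1+\varepsilon\tau_1$, as required. The fairness is
$$\frac{p\alpha}{(1-\varepsilon)^2(1-2\varepsilon)}=(1+O(\varepsilon))\,p\alpha.\qquad\square$$

Theorem 2 follows. Its first part uses $\ln k\le\ell\le p+\ln k$. Under the hypotheses of its second part, $\ell/p\to0$.

### B.5 The coloring lower bound

*Proof of Theorem 6.* The case $dL=1$ is trivial. Otherwise put $m=dL-1$, and suppose an algorithm uses at most $m$ colors on all the instances in question. We build an instance over $\mathbb F_2$ in $L$ rounds. We also give each element a sign, $+$ or $-$, so that both sign classes are feasible.

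*The invariant.* There are $d$ main spaces $V_1,\dots,V_d$. Round $\lambda$ has size $N=(4d^2m)^{L-\lambda+1}$. At its start, each $V_i$ has a *stock* of $dN$ vectors and a set $C_i$ of $\lambda-1$ colors, with the following properties.

1. The sets $C_1,\dots,C_d$ are pairwise disjoint.
2. For each $z\in C_i$, every stock vector of $V_i$ is spanned by the elements of color $z$.
3. For each sign, the vectors in $V_i$ of the elements of that sign, together with the stock, are linearly independent.

Initially the sets $C_i$ are empty and each stock is a basis.

*One round.* We start $N$ *threads* and present $d$ batches. Batch $g$ has one element $e_{x,g}$ for each surviving thread $x$. Each element takes an unused stock vector in every main space. By property 2, its color lies outside $C_1\cup\dots\cup C_d$.

After a batch is colored, pair its elements of equal color, leaving at most one unpaired element per color. Give partners opposite signs. Give unpaired elements the sign $+$ and drop their threads.

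The round also uses new auxiliary spaces $Z_{g,g',+}$ and $Z_{g,g',-}$ for all $g<g'$. Every element of batch $g$ has its own basis vector in both. If $e_{x,g}$ received the sign $\eta$, then $e_{x,g'}$ is constrained by $Z_{g,g',\eta}$. Its vector there is the sum of the vectors of $e_{x,g}$ and its partner. Hence $e_{x,g'}$ cannot receive the color of $e_{x,g}$, and the colors along a thread are distinct.

In an auxiliary space, each pair gives rise to at most one sum, since only one partner has the relevant sign. The only circuits there are disjoint triangles, each containing both signs. So both sign classes are independent in these spaces. An element of batch $g$ is constrained by $d+2(d-g)+(g-1)\le3d-2$ spaces.

*Restoring the invariant.* Call a color *rare* in a batch if fewer than $N/(2dm)$ elements of the batch receive it. Fewer than $N/2$ threads contain an element whose color is rare in its batch. At most $dm\le N/2$ threads are dropped. So some thread survives and has no rare color. Let $z_1,\dots,z_d$ be its colors.

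Batch $g$ contains at least $N/(4dm)$ pairs of color $z_g$. Take the sums in $V_g$ of exactly that many pairs as the new stock of $V_g$, and add $z_g$ to $C_g$. This is the stock size needed for the next round.

Property 1 holds because the $z_g$ are distinct and new. Property 2 holds because each new stock vector is a sum of two vectors of color $z_g$ and lies in the span of the old stock.

For property 3, fix a sign. The elements of that sign from this round use distinct old stock vectors. Each new stock vector involves an old stock vector used by an element of the opposite sign, and that old vector occurs in no other member of the family. So these vectors and the new stock are independent. They lie in the span of the old stock, so they remain independent together with the earlier vectors of that sign.

*Conclusion.* After $L$ rounds the sets $C_i$ contain $dL>m$ distinct colors, a contradiction. The number of elements is at most
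$$2d(4d^2m)^L<(8d^4L)^L.\qquad\square$$

*Proof of Theorem 3.* Take $d=\lceil p/3\rceil$ and $L=\lfloor\ln k/\ln(8p^4\ln k)\rfloor$. There is nothing to prove if $L=0$. Otherwise $3d-2\le p$, $d\le p$ and $L\le\ln k$, so $(8d^4L)^L\le k$. Theorem 6 gives an instance with fewer than $k$ elements that forces at least $dL\ge pL/3$ colors. $\square$
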